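# ON THE CURVATURE THRESHOLDS FOR UNIQUENESS OF CONSTRAINED LOCAL M-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Shapiro (2000) proved that strongly consistent local M-estimators with a smooth criterion eventually coincide w.p.1 if the parameter set is prox-regular. For a surface this means bounded curvature. We find the exact integrability of curvature that can replace boundedness. Suppose that the gradient of the criterion satisfies a density bound, and that the parameter set is an $m$-dimensional Lipschitz surface or a domain bounded by one. Then curvature in $L^{m+2}$ gives eventual coincidence w.p.1, and curvature in $L^m$ makes $\sqrt n$-consistent local M-estimators coincide with probability tending to one. Counterexamples in the normal mean model show that no weaker integrability condition suffices in either statement, and for lattice data no integrability condition suffices at all. The second statement covers Lipschitz domains in $\mathbb R^d$, $d\ge3$, that are neither nearly convex nor Clarke regular at any boundary point.

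*Key words and phrases.* Constrained M-estimation, local optima, prox-regularity, near convexity, Sobolev surfaces, Kac–Rice formula.

**1. Introduction.** A numerical routine that optimizes a likelihood, or another M-estimation criterion, over a nonconvex set $S\subset\mathbb R^d$ generally finds only a local optimizer. This paper asks how irregular $S$ may be before local optimizers near the true value $\theta_0$ cease to be unique.

The asymptotics of global optimizers go back to Chernoff (1954). Geyer (1994) studied local optimizers under Clarke regularity of $S$. Shapiro (2000) showed by an example that this assumption is too weak, and proved two positive results. If $S$ is prox-regular at $\theta_0$, then any two strongly consistent local M-estimators are equal w.p.1 for large $n$. If $S$ is nearly convex at $\theta_0$, then any two $\sqrt n$-consistent ones differ by $o_p(n^{-1/2})$. He argued that near convexity is the property required for the second conclusion, but did not prove a converse.

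We determine how far these results extend when curvature is integrable rather than bounded. Let $S$ be the graph or the epigraph of a Lipschitz mapping $f$ of $m$ variables with $D^2f\in L^p$, $p\ge1$. To the stochastic assumptions of Shapiro's first theorem we add a bound on the density of the score. This bound holds for i.i.d. scores with bounded densities and sufficiently many moments. We obtain the following thresholds.

(a) Strongly consistent local M-estimators eventually coincide w.p.1, for every such set and criterion, if and only if $p\ge m+2$.

(b) $\sqrt n$-consistent local M-estimators coincide with probability tending to one, for every such set and criterion, if and only if $p\ge m$. For $p<m$ they need not even be asymptotically equivalent.

Thus for a domain in $\mathbb R^d$ the critical exponents are $d+1$ and $d-1$. The positive statements extend, face by face, to sets defined by finitely many continuously differentiable constraints with independent gradients.

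The negative statements hold already in the normal mean model, and they exclude every integrability condition weaker than the critical one. In (a) the normals of the counterexample can be given any modulus of continuity weaker than the Lipschitz one. The density assumption cannot be dropped, since for lattice data no integrability condition suffices. It also follows from (b) that near convexity is far from necessary when $d\ge3$: uniqueness can hold at every boundary point of a Lipschitz epigraph that is Clarke regular at none of them. We show that this cannot happen in the plane.

The exponents have a simple heuristic explanation. The score is of order $n^{-1/2}$, so a second local optimizer requires curvature $\kappa$ of order at least $\sqrt n$. An area element $dx$ with this curvature traps an optimizer with probability at most about $\kappa^m dx$, and it can do so for about $\kappa^2$ sample sizes. This leads to $\int\kappa^m$ in (b) and to $\int\kappa^{m+2}$ in (a).

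Almost sure uniqueness of the *global* optimizer is a different question, treated by Pázman (1986) and Cox (2020). On the geometric side, Kolasiński, Strzelecki and von der Mosel (2013) characterized $W^{2,p}$ submanifolds, $p>m$, by $p$-integrability of what amounts to a pointwise constant of prox-regularity. Santilli and Valentini (2024) analyzed the proximal normal bundle of hypersurfaces in the borderline case $p=m$. These papers do not consider estimation, and to our knowledge the thresholds (a) and (b) are new.

We use the following notation. By $\|\cdot\|$ we denote the Euclidean norm, by $\operatorname{vol}$ Lebesgue measure, and by $T_S(\theta)$ the contingent cone. The set $S$ is *nearly convex* at $\theta_0$ if
$$\operatorname{dist}(\theta'-\theta,T_S(\theta))\le k(\theta,\theta')\|\theta'-\theta\|\tag{1.1}$$
for $\theta,\theta'\in S$ near $\theta_0$, where $k(\theta,\theta')\to0$ as $\theta,\theta'\to\theta_0$. It is *prox-regular* if one can take $k(\theta,\theta')=K\|\theta'-\theta\|$. Near convexity implies Clarke regularity [Shapiro (2000), Proposition 2.1]. The letters $c$ and $C$ denote positive constants that may change from line to line. Probabilities of events defined by the existence of minimizers may be read as outer probabilities.

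**2. Sets with integrable curvature.** Let $\bar Z_n$ be the mean of $n$ i.i.d. $N(\theta_0,I_d)$ vectors, where $\theta_0$ belongs to the closed set $S$. Local maximum likelihood estimators are locally optimal solutions of
$$\min_{\theta\in S}\tfrac12\|\bar Z_n-\theta\|^2.\tag{2.1}$$
We call this the *normal model*. In the examples $d=m+1$, $\theta_0=0$ and $\bar Z_n=(X_n,Y_n)\in\mathbb R^m\times\mathbb R$. Examples of higher codimension are obtained by passing to $S\times\{0\}$.

Our examples exhibit events $A_n$, determined by $\bar Z_n$, on which (2.1) has two distinct local minimizers within $Cn^{-1/2}$ of $\theta_0$. These arise as minimizers over fixed closed sets, so they can be chosen measurably. Let $\hat\theta_n$ and $\tilde\theta_n$ be these two points on $A_n$. Off $A_n$ let both equal one global minimizer, which has norm at most $2\|\bar Z_n\|$. The two estimators are then strongly consistent and $\sqrt n$-consistent, and they differ exactly on $A_n$.

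LEMMA 2.1. *Let $\bar Z_n$ be the running mean of an i.i.d. sequence and let $A_n$ be determined by $\bar Z_n$. Suppose that there are finite sets $I_k$ of integers, with $\min I_k\to\infty$, and a constant $c>0$ such that*
$$\Big(\sum_{n\in I_k}P(A_n)\Big)^2\ge c\sum_{n,n'\in I_k}P(A_n\cap A_{n'})>0 .$$
*Then w.p.1 infinitely many $A_n$ occur.*

PROOF. By the Cauchy–Schwarz inequality, $P(\bigcup_{n\in I_k}A_n)\ge c$. Hence $P(\limsup A_n)\ge c$. The event $\limsup A_n$ is invariant under finite permutations of the observations, so the Hewitt–Savage zero–one law applies. □

The exponent $m+2$ is already visible in an elementary planar example.

EXAMPLE 2.1. Let $S=\{(x,y):y\ge-|x|^\gamma\}$ with $1<\gamma<2$. This set is nearly convex but not prox-regular at the origin. The curvature of its boundary is of order $|x|^{\gamma-2}$, which is locally in $L^3$ exactly when $\gamma>5/3$. Theorem 4.2 below gives eventual uniqueness for such $\gamma$. We show that it fails for $\gamma\le5/3$.

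Suppose that $\bar Z_n=(X,-t)$ with $t>0$, put $h=t^{1/(2-\gamma)}$, and suppose that $|X|\le h/4$. The objective of (2.1) at $(\pm h,-h^\gamma)$, minus its value at the origin, is at most
$$\tfrac12h^2+h|X|-th^\gamma+\tfrac12h^{2\gamma}\le-\tfrac14h^2+\tfrac12h^{2\gamma}.$$
This is negative for small $t$. The origin is the best point of $S\cap\{x=0\}$. Therefore the minimizers over $S\cap\{x\ge0\}$ and over $S\cap\{x\le0\}$ lie off the axis. They are distinct local minimizers on $S$, of norm at most $2\|\bar Z_n\|$.

Since $h\ge t^3$ for $t\le1$, this argument applies for large $n$ on
$$A_n=\{|X_n|\le n^{-3/2}/4,\ -2\le\sqrt n\,Y_n\le-1\}.$$
We have $c/n\le P(A_n)\le C/n$. For $N\le n<n'\le2N$, the increment $n'X_{n'}-nX_n$ is $N(0,n'-n)$ and is independent of $A_n$. Hence $P(A_n\cap A_{n'})\le CN^{-3/2}(n'-n)^{-1/2}$. On the block $[N,2N]$ the single sum in Lemma 2.1 is therefore bounded below and the double sum is bounded above. Consequently $\hat\theta_n\ne\tilde\theta_n$ infinitely often w.p.1.

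We now define the sets to be studied. Throughout, $a\ge0$.

DEFINITION 2.1. Let $0<m<d$. A set $M$ is an *$m$-dimensional surface of class $\mathcal W(a)$* at $\theta_0\in M$ if, in some orthonormal coordinates $(x,y)\in\mathbb R^m\times\mathbb R^{d-m}$ with origin $\theta_0$, it coincides near $\theta_0$ with the graph of a Lipschitz mapping $f:\mathbb R^m\to\mathbb R^{d-m}$ whose weak second derivatives belong to $L^{m+a}$. The point $\{\theta_0\}$ and a neighborhood of $\theta_0$ count as surfaces of dimensions $0$ and $d$ in every class.

After multiplying by a cutoff function we may assume that $f$ has compact support, and hence that $D^2f\in L^m$.

DEFINITION 2.2. A closed set $S$ is *of class $\mathcal W(a)$* at $\theta_0$ if near $\theta_0$ it has the form
$$S=\{\theta:g(\theta)=0,\ q_j(\theta)\ge0,\ j=1,\dots,l\},\tag{2.2}$$
where all constraint functions vanish at $\theta_0$, each *face*
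$$M_J=\{\theta:g(\theta)=0,\ q_j(\theta)=0,\ j\in J\},\qquad J\subset\{1,\dots,l\},$$
is a surface of class $\mathcal W(a)$ at $\theta_0$, and one of the following holds:

(i) The components of $g$ and the functions $q_j$ are continuously differentiable, with linearly independent gradients at $\theta_0$. Either type of constraint may be absent.

(ii) The system (2.2) is $y-f(x)=0$, or is the single inequality $y-f(x)\ge0$ with $m=d-1$, where $f$ is as in Definition 2.1.

The integrability required of a face depends on its own dimension. If the gradients in (i) are Lipschitz continuous, then $S$ belongs to every class, by the implicit function theorem.

The next proposition collects standard facts; see Calderón and Zygmund (1961) for estimates of this kind. It provides a pointwise substitute for the constant $K$ of prox-regularity.

PROPOSITION 2.1. *Let $f$ be Lipschitz on $\mathbb R^m$ with $D^2f\in L^m$, and put*
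$$\kappa(x)=\sup_{\rho>0}\Big(\frac1{\operatorname{vol}B(x,\rho)}\int_{B(x,\rho)}\|D^2f\|^m\Big)^{1/m}.$$

(i) *For each ball $B$ of radius $\rho$ there is an affine mapping $\ell$ with $\sup_B\|f-\ell\|\le C\rho\,\|D^2f\|_{L^m(B)}$.*

(ii) *If $\kappa(x)<\infty$, then $f$ is differentiable at $x$ and, with $C_0$ depending only on the dimensions,*
$$\|f(x')-f(x)-Df(x)(x'-x)\|\le C_0\kappa(x)\|x'-x\|^2\quad\text{for all }x'.\tag{2.3}$$

(iii) *We have $\|D^2f\|\le\kappa<\infty$ a.e., and $\lambda^m\operatorname{vol}\{\kappa\ge\lambda\}\to0$ as $\lambda\to\infty$. If $D^2f\in L^p$ with $p>m$, then $\kappa\in L^p$.*

PROOF. On the unit ball, (i) follows from the embedding $W^{2,m}\subset L^\infty$ and two applications of Poincaré's inequality. The general case follows by scaling.

Let $\ell_\rho$ be the mapping in (i) for $B(x,\rho)$, where $\rho$ is an integer power of $2$. Then $\|f-\ell_\rho\|\le C\kappa(x)\rho^2$ on this ball. Hence the values of $\ell_\rho$ and $\ell_{\rho/2}$ at $x$ differ by at most $C\kappa(x)\rho^2$, and their linear parts differ by at most $C\kappa(x)\rho$. Summing, we see that $\ell_\rho$ converges as $\rho\to0$ to an affine $\ell$, and that $\|f-\ell\|\le C\kappa(x)\rho^2$ on each $B(x,\rho)$. This proves (ii).

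For (iii), apply the Lebesgue differentiation theorem and the Hardy–Littlewood maximal theorem to $u=\|D^2f\|^m$. In particular, the weak type inequality for $u1_{\{u>\lambda^m/2\}}$ gives $\lambda^m\operatorname{vol}\{\kappa\ge\lambda\}\le C\int_{\{u>\lambda^m/2\}}u\to0$. □

If $a>0$ or $m=1$, then $f$ in Definition 2.1 is continuously differentiable. For $m\ge2$, gradients of $W^{2,m}$ functions can be very irregular [Toro (1994), Fu (2011)]. We need the following form of this phenomenon.

PROPOSITION 2.2. *For $m\ge2$ there is a Lipschitz function on $\mathbb R^m$ whose epigraph is of class $\mathcal W(0)$ at every boundary point and is Clarke regular at none.*

PROOF. Let $\mathcal X$ be the complete metric space of $f\in W^{2,m}(\mathbb R^m)$ with $\|\nabla f\|\le1$ a.e. For an open ball $B$, let $\mathcal X_B$ consist of those $f\in\mathcal X$ for which the essential oscillation of $\partial_1f$ on $B$ is at most $1/2$. This set is closed. We show that it has empty interior, taking the center of $B$ as the origin.

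Smooth functions $f$ with $\sup\|\nabla f\|\le\gamma$ for some $\gamma\in[3/4,1)$ are dense in $\mathcal X$. Given such an $f$, choose $v=\pm\gamma e_1$ with $|v_1-\partial_1f(0)|\ge3/4$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $L\ge1$ put
$$\eta(x)=\chi(-L^{-1}\log\|x\|),\qquad u_L(x)=\langle v-\nabla f(0),x\rangle\eta(x).$$
The matrix $D^2u_L$ vanishes unless $e^{-2L}\le\|x\|\le e^{-L}$, and there $\|D^2u_L\|\le C/(L\|x\|)$. Thus $\int\|D^2u_L\|^m\le CL^{1-m}$, and $u_L\to0$ in $W^{2,m}$ as $L\to\infty$. Uniformly on $\|x\|\le e^{-L}$,
$$\nabla(f+u_L)=(1-\eta)\nabla f(0)+\eta v+o(1).$$
It follows that $f+u_L\in\mathcal X\setminus\mathcal X_B$ for large $L$.

By Baire's theorem some $f\in\mathcal X$ lies outside $\mathcal X_B$ for every rational ball $B$. Its Clarke directional derivative satisfies $f^\circ(x;e_1)+f^\circ(x;-e_1)\ge1/2$ at every $x$. If the epigraph were Clarke regular at $(x,f(x))$, the ordinary directional derivatives of $f$ at $x$ would exist and agree with $f^\circ(x;\cdot)$ [Clarke (1983), Theorem 2.4.9]. This is impossible, because Proposition 2.1(i) gives $f(x+\rho e_1)+f(x-\rho e_1)-2f(x)=o(\rho)$. □

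Theorem 4.1 will give uniqueness with probability tending to one at every point of this set. There is no such epigraph in the plane.

PROPOSITION 2.3. *Let $S$ be the epigraph of a Lipschitz function $f:\mathbb R\to\mathbb R$. Suppose that $S$ is not nearly convex at any boundary point above an open interval $I_0$. Then at some such point $\theta_0$ the normal model has two $\sqrt n$-consistent local maximum likelihood estimators whose difference is not $o_p(n^{-1/2})$.*

PROOF. Let $f^-(x)$ and $f^+(x)$ be the essential lower and upper limits of $f'$ at $x$. Take $\theta=(x_1,f(x_1))$ and $\theta'=(x_2,y_2)\in S$, and let $k$ be the essential oscillation of $f'$ between $x_1$ and $x_2$. The segment from $\theta$ to $\theta'+(0,k|x_2-x_1|)$ lies in $S$, so (1.1) holds with this $k$. It holds trivially when $\theta$ is an interior point. Therefore the hypothesis implies $f^-<f^+$ on $I_0$.

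The closed sets $\{f^-\le u,\ f^+\ge v\}$, with $u<v$ rational, cover $I_0$. By Baire's theorem one of them contains an open interval $I\subset I_0$. Take a boundary point above $I$ as $\theta_0$ and as the origin, and put $\varepsilon=(v-u)/4$. Every subinterval of $I$ contains points $x'<x''$ with $f'(x')<u+\varepsilon$ and $f'(x'')>v-\varepsilon$.

Let $A_n$ be the event that $-2\le\sqrt n\,Y_n\le-1$ and $X_n/|Y_n|$ lies in the middle third of $[u,v]$. Its probability is positive and does not depend on $n$. Along the graph, the objective of (2.1) has derivative
$$(f(x)-Y_n)\big(f'(x)-\tau(x)\big),\qquad \tau(x)=\frac{X_n-x}{f(x)-Y_n}.$$
For a small constant $c$, on $A_n$ we have $f(x)>Y_n$ and $u+\varepsilon\le\tau(x)\le v-\varepsilon$ whenever $|x|\le cn^{-1/2}$. For any pair $x'<x''$ as above in this range, the minimum over $[x',x'']$ is therefore attained in the interior. Since $f>Y_n$, it gives a local minimizer on $S$. Now choose one pair in $n^{-1/2}[-c,-c/2]$ and another in $n^{-1/2}[c/2,c]$. □

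**3. Lower bounds.** In this section $\Psi:[0,\infty)\to[0,\infty)$ is nondecreasing with $\Psi(0)=0$. The function $\omega:(0,\infty)\to(0,\infty)$ is nondecreasing, with $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$.

Choose two disjoint closed balls in $(-\frac12,\frac12)^m$. Fix a smooth function $b\ge0$, compactly supported in this cube, which vanishes at the two centers and is at least $\sqrt m$ on the two boundary spheres. Let $C_b$ bound $b$, $\|\nabla b\|$ and $\|D^2b\|$. A *cell* is a closed coordinate cube. The *bump of curvature $\lambda$* on the cell with center $z$ and side $\delta$ is the function $\lambda\delta^2b((x-z)/\delta)$.

LEMMA 3.1. *Suppose that a continuous function $f$ agrees on a cell $Q$ of side $\delta$ with the bump of curvature $\lambda$. Suppose that $Y_n<0$ and*
$$\|x-X_n\|\le\sqrt m\,\lambda\delta|Y_n|\quad\text{for all }x\in Q.\tag{3.1}$$
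*Then two distinct points of the graph of $f$ above $Q$ are local minimizers of (2.1), both when $S$ is the graph and when $S$ is the epigraph of $f$.*

PROOF. On the graph the objective is $\frac12\|x-X_n\|^2+\frac12(f(x)+|Y_n|)^2$. Move from the center of one of the two rescaled balls to its boundary. By (3.1), the first term decreases by less than $\sqrt m\lambda\delta^2|Y_n|$. The second term increases by at least that amount. So the minimum over each ball is attained in its interior. Since $f\ge0>Y_n$ on $Q$, moving above the graph increases the objective. □

THEOREM 3.1. *Let $m\ge1$ and $a\ge0$, and suppose that*
$$\liminf_{t\to\infty}\Psi(t)/t^{m+a}=0.\tag{3.2}$$
*Then there is a compactly supported $f\in C^1(\mathbb R^m)$, smooth off the origin and with $f(0)=0$, such that:*

(i) *$\int\Psi(\|D^2f\|)<\infty$, and $f\in W^{2,p}$ whenever $1\le p<m+a$.*

(ii) *$\|\nabla f(x)-\nabla f(x')\|\le\omega(\|x-x'\|)$ for all $x\ne x'$.*

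(iii) *In the normal model with $\theta_0=0$ and $S$ the graph or the epigraph of $f$, there are strongly consistent and $\sqrt n$-consistent local maximum likelihood estimators with*
$$\limsup_{n\to\infty}n^{a/2}P(\hat\theta_n\ne\tilde\theta_n)>0 .$$

(iv) *If $a\le2$, these estimators differ infinitely often w.p.1.*

PROOF. By (3.2) we can choose $\lambda_k\ge2$ with $\lambda_{k+1}\ge4\lambda_k$ and $\Psi(C_b\lambda_k)\le2^{-k}\lambda_k^{m+a}$. Put
$$r_k=\lambda_k^{-1},\qquad\varphi_k=\lambda_k^{-a},\qquad Q_k=[r_k,2r_k]^m,\qquad I_k=\mathbb Z\cap[\lambda_k^2,2\lambda_k^2].$$
The cubes $Q_k$ are disjoint, and so are the sets $I_k$.

Divide $Q_k$ into $N^m$ equal cubes, where $N=N_k$ will be chosen large. In each of them take the concentric cell that occupies the fraction $\varphi_k$ of its volume. Let $\delta_k$ be the side of these cells and $U_k$ their union. Let $f_k$ be the sum of the bumps of curvature $\lambda_k$ on these cells, and put $f=\sum_kf_k$.

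Whatever $N$ is, $\operatorname{vol}U_k=\lambda_k^{-m-a}$. Hence
$$\int\Psi(\|D^2f_k\|)\le2^{-k},\qquad\int\|D^2f_k\|^p\le C\lambda_k^{p-m-a}.$$
Since $\omega(t)/t\to\infty$ and $\omega$ is nondecreasing, for large $N$ we also have
$$\|\nabla f_k(x)-\nabla f_k(x')\|\le2C_b\lambda_k\min\{\|x-x'\|,\delta_k\}\le2^{-k}\omega(\|x-x'\|).\tag{3.3}$$
So the series converges in $C^1$, and in $W^{2,p}$ for $1\le p<m+a$. This proves (i) and (ii).

For $n\in I_k$ let $A_n=\{X_n\in U_k,\ Y_n\le-r_k\}$, and let $A_n$ be empty for all other $n$. On $A_n$, a cell containing $X_n$ satisfies (3.1). Lemma 3.1 then gives two local minimizers of norm at most $Cr_k\le Cn^{-1/2}$.

We now use $N$ to make these events nearly uncorrelated. As $N\to\infty$ with $k$ fixed,
$$\int_{U_k}u\to\varphi_k\int_{Q_k}u,\qquad\int_{U_k\times U_k}v\to\varphi_k^2\int_{Q_k\times Q_k}v$$
for all integrable $u$ and $v$. This is clear for continuous functions and follows in general by approximation in $L^1$. The vector $X_n$ has a density, and so does $(X_n,X_{n'})$ for $n\ne n'$. Moreover, $Y_n$ is independent of $X_n$, and $1\le\sqrt n\,r_k\le\sqrt2$ for $n\in I_k$. As $I_k$ is finite, we can fix $N$ so large that
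$$c\varphi_k\le P(A_n)\le2\varphi_k,\qquad P(A_n\cap A_{n'})\le2\varphi_k^2$$
for all distinct $n,n'\in I_k$, where $c>0$ depends only on $m$.

Since $n^{a/2}\varphi_k\ge1$ on $I_k$, assertion (iii) follows. If $a\le2$, then $t_k=\varphi_k|I_k|\ge1/2$. The single sum in Lemma 2.1 is at least $ct_k$, and the double sum is at most $2t_k+2t_k^2\le6t_k^2$. This proves (iv). □

By (ii), these sets satisfy (1.1) with $k(\theta,\theta')=\omega(\|\theta'-\theta\|)$. Thus the linear modulus in Shapiro's Theorem 3.1 cannot be replaced by any such $\omega$, even for normal data. The two estimators are still asymptotically equivalent, because the sets are nearly convex. Below the exponent $m$ this too can fail.

THEOREM 3.2. *Let $m\ge2$ and suppose that (3.2) holds with $a=0$. Then there is a compactly supported Lipschitz function $f$, smooth off the origin and with $f(x)=o(\|x\|)$ at the origin, such that:*

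(i) *$\int\Psi(\|D^2f\|)<\infty$, and $f\in W^{2,p}$ for $1\le p<m$.*

(ii) *In the normal model with $\theta_0=0$ and $S$ the graph or the epigraph of $f$, there are two $\sqrt n$-consistent local maximum likelihood estimators whose difference is not $o_p(n^{-1/2})$.*

PROOF. Put $N_k=k+2$. Choose $\lambda_k$ such that $\Psi(C_b\lambda_k)\le2^{-k}(\lambda_k/N_k)^m$, and such that $r_k=N_k/\lambda_k$ satisfies $r_1\le1$ and $r_{k+1}\le r_k/4$. Divide $Q_k=[r_k,2r_k]^m$ into $N_k^m$ cells of side $1/\lambda_k$. Place the bump of curvature $\lambda_k$ on every cell, and let $f$ be the sum of all the bumps.

Then $\|\nabla f\|\le C_b$, and $0\le f\le C_br_k/N_k$ on $Q_k$. The integrals of $\Psi(\|D^2f\|)$ and $\|D^2f\|^p$ over $Q_k$ are at most $2^{-k}$ and $CN_k^m\lambda_k^{p-m}$, respectively. Since $\lambda_k\ge4^{k-1}$, this gives (i).

For $n=\lceil r_k^{-2}\rceil$, the probability of $A_n=\{X_n\in Q_k,\ Y_n\le-r_k\}$ is bounded away from zero. On this event every cell of $Q_k$ satisfies (3.1). Local minimizers above two opposite corner cells are at least $r_k/3\ge n^{-1/2}/3$ apart. This proves (ii). □

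For discrete observations there is no threshold at all.

EXAMPLE 3.1. Let the observations be uniform on $\{-1,1\}^{m+1}$, and estimate their mean $\theta_0=0$ by the least squares problem (2.1). Let $\Psi$ grow arbitrarily fast. Put $\lambda_k=4^k$, $n_k=\lambda_k^2$, $r_k=1/\lambda_k$ and $Q_k=[r_k,2r_k]^m$. Place bumps of curvature $\lambda_k$ on cells centered at the points of $n_k^{-1}\mathbb Z^m$ in the interior of $Q_k$, and call their sum $f_k$. Take the side $\delta_k<1/n_k$ so small that (3.3) holds and $\int\Psi(\|D^2f_k\|)\le2^{-k}$. Then $f=\sum f_k$ is continuously differentiable and $\int\Psi(\|D^2f\|)<\infty$.

Whenever $X_{n_k}$ is in the interior of $Q_k$, it is the center of a cell. If also $Y_{n_k}\le-r_k$, then Lemma 3.1 applies. By the central limit theorem the probability of this event has a positive limit. Thus $\limsup P(\hat\theta_n\ne\tilde\theta_n)>0$. By Lemma 2.1 with $I_k=\{n_k\}$, the estimators differ infinitely often w.p.1. For $\Psi(t)=e^t-1$, the graph and the epigraph of $f$ belong to every class $\mathcal W(a)$.

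**4. Uniqueness of local optimizers.** We now prove the matching positive results for the general problem
$$\min_{\theta\in S}F_n(\theta),\tag{4.1}$$
where $F_n$ are random functions on a common probability space and $F$ is their deterministic limit. We take $\theta_0=0$ and let $V$ be an open ball centered there. Our first condition consists of assumptions (iii)–(vi) of Theorem 3.1 in Shapiro (2000).

CONDITION (H). The function $F$ and, w.p.1, the functions $F_n$ are twice continuously differentiable on $V$. Moreover, $\nabla F(\theta_0)=0$, the matrix $\nabla^2F(\theta_0)$ is positive definite, and
$$\|\nabla F_n(\theta_0)\|+\sup_V\|\nabla^2F_n-\nabla^2F\|\to0\quad\text{w.p.1}.$$

CONDITION (D). There are $s>d$, $C$ and $n_0$ such that, for each $\theta\in V$ and $n\ge n_0$, the vector $\sqrt n(\nabla F_n(\theta)-\nabla F(\theta))$ has a density bounded by $C(1+\|z\|)^{-s}$.

Condition (D) concerns one value of $\theta$ at a time. It can be checked as follows.

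PROPOSITION 4.1. *Let $\nabla F_n(\theta)=n^{-1}\sum_{i\le n}\xi(Z_i,\theta)$, with $Z_i$ i.i.d. and $E\xi(Z_1,\theta)=\nabla F(\theta)$. Suppose that $\sup_VE\|\xi(Z_1,\theta)\|^s<\infty$ for some $s>d$ with $s\ge2$. Suppose also that, for some $n_1$, the sum of $n_1$ terms has a density bounded uniformly in $\theta\in V$. Then* (D) *holds with this $s$.*

PROOF. Write $\mathcal M(X)$ for the essential supremum of the density of $X$. For independent vectors in $\mathbb R^d$, Bobkov and Chistyakov (2014) proved that $\mathcal M(\sum X_i)^{-2/d}\ge e^{-1}\sum\mathcal M(X_i)^{-2/d}$. Applying this to blocks of length $n_1$, we see that a sum of $j\ge n_1$ terms has density at most $Cj^{-d/2}$.

For $n\ge2n_1$, split the centered sum into two halves $T'$ and $T''$. By the convolution formula, its density at $z$ is at most
$$Cn^{-d/2}\{P(\|T'\|\ge\|z\|/2)+P(\|T''\|\ge\|z\|/2)\}.$$
The Marcinkiewicz–Zygmund inequality gives $E\|T'\|^s+E\|T''\|^s\le Cn^{s/2}$. Markov's inequality and rescaling complete the proof. □

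We shrink $V$ so that the representations in Definitions 2.1 and 2.2, and the linear independence in case (i), hold throughout $V$. We also arrange that $2\alpha I\le\nabla^2F\le\frac12\beta I$ on $V$ for some $\alpha,\beta>0$. Put
$$G_n=\{\alpha I\le\nabla^2F_n\le\beta I\text{ on }V\}.$$
By (H), w.p.1 the events $G_n$ occur for all large $n$. In the normal model $G_n$ is the sure event and (D) holds for every $s$.

THEOREM 4.1. *Suppose that:*

(i) *$S$ is of class $\mathcal W(0)$ at $\theta_0$.*

(ii) *Conditions* (H) *and* (D) *hold.*

(iii) *$\hat\theta_n$ and $\tilde\theta_n$ are $\sqrt n$-consistent locally optimal solutions of (4.1).*

*Then $P(\hat\theta_n=\tilde\theta_n)\to1$.*

THEOREM 4.2. *Suppose that:*

(i) *$S$ is of class $\mathcal W(a)$ at $\theta_0$, where $a>0$.*

(ii) *Conditions* (H) *and* (D) *hold, with $s>d+a$.*

*Then there is an open ball $W$ centered at $\theta_0$ with the following property. If $B_n$ is the event that (4.1) does not have exactly one locally optimal solution in $W$, then*
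$$P(B_n\cap G_n)=o(n^{-a/2}),\qquad\sum_nn^{a/2-1}P(B_n\cap G_n)<\infty.\tag{4.2}$$
*In particular, if $a\ge2$, any two strongly consistent locally optimal solutions are equal w.p.1 for all sufficiently large $n$.*

The series in (4.2) has the form found by Baum and Katz (1965) for the law of large numbers, with moments of the curvature in place of moments of the observations.

The proofs use three lemmas, in which (H) and (D) are assumed and $n\ge n_0$ is fixed. Condition (D) implies that, for $\theta\in V$, $v\in\mathbb R^d$ and $\delta\le n^{-1/2}$,
$$P(\|\nabla F_n(\theta)-v\|\le\delta)\le C\delta^d\pi_n(\theta,v),\tag{4.3}$$
where
$$\pi_n(\theta,v)=n^{d/2}\big(1+\sqrt n\|v-\nabla F(\theta)\|\big)^{-s}.$$

LEMMA 4.1. *Let $M$ be any subset of $V$. Then w.p.1 on $G_n$ every local minimizer of $F_n$ on $M$ is strict.*

PROOF. For an integer $L\ge1$, let $\Gamma_L$ be the set of $(\theta,v)\in M\times\mathbb R^d$ such that $\|v\|\le L$ and
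$$\langle v,\theta'-\theta\rangle\ge-L\|\theta'-\theta\|^2\quad\text{for all }\theta'\in M.\tag{4.4}$$
Any two points of $\Gamma_L$ satisfy $\langle v-v',\theta-\theta'\rangle\le2L\|\theta-\theta'\|^2$. Following Minty (1962), put $z=3L\theta-v$. Then $L\|\theta-\theta'\|\le\|z-z'\|$ and $\|v-v'\|\le4\|z-z'\|$. So $\Gamma_L$ is a Lipschitz image of a bounded subset of $\mathbb R^d$. For each integer $j\ge1$ it therefore contains a $(1/j)$-net $\{(\theta_i,v_i)\}$ with at most $C_Lj^d$ points.

Let $N_j$ be the number of net points with $\|\nabla F_n(\theta_i)-v_i\|\le(1+\beta)/j$. By (4.3), $EN_j$ is bounded in $j$. By Fatou's lemma, $\liminf N_j<\infty$ w.p.1. On $G_n$ the gradient is $\beta$-Lipschitz, so the number of points $\theta$ with $(\theta,\nabla F_n(\theta))\in\Gamma_L$ is at most $\liminf N_j$. Hence w.p.1 on $G_n$ this number is finite for every $L$.

Suppose now that $\theta$ minimizes $F_n$ on $M\cap B(\theta,2\rho)$ but is not a strict local minimizer. Then infinitely many $\theta^*\in M\cap B(\theta,\rho)$ have the same value of $F_n$. For each of them put $v=\nabla F_n(\theta^*)$. When $\|\theta'-\theta^*\|<\rho$, Taylor's formula gives inequality (4.4) at $\theta^*$ with constant $\beta/2$. For the remaining $\theta'$ it holds with constant $\sup_V\|\nabla F_n\|/\rho$. So all the pairs $(\theta^*,v)$ belong to a single $\Gamma_L$, which is a contradiction. □

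Let $M$ be a face of dimension $0<m<d$, represented by $f$ as in Definition 2.1. Let $W$ be an open ball centered at $\theta_0$ whose closure lies in $V$. For $w\in\mathbb R^{d-m}$ write
$$\theta(x)=(x,f(x)),\qquad\nu(x,w)=(-Df(x)^Tw,\,w),\qquad\Lambda(x,w)=(1+\|w\|\,\|D^2f(x)\|)^m.$$
The *label* of a local minimizer $\theta(x)\in W$ of $F_n$ on $M$ is the pair $(x,w)$ with $w=\nabla_yF_n(\theta(x))$. Labels lie in the open set $\mathcal D=\{(x,w):\theta(x)\in W\}\subset\mathbb R^d$.

The next lemma is an inequality of Kac–Rice type [see Azaïs and Wschebor (2009)]. The usual change of variables is not available, because the gradient of a $W^{2,m}$ function can map a null set onto a cube [see Santilli and Valentini (2024), Section 1]. We use instead the stability of strict minima under smoothing, an idea familiar from the maximum principle of Bony and Lions [Lions (1983)].

LEMMA 4.2. *For every Borel set $E\subset\mathcal D$,*
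$$P(G_n\cap\{\text{some label lies in }E\})\le C\int_E\Lambda(x,w)\,\pi_n(\theta(x),\nu(x,w))\,dx\,dw,\tag{4.5}$$
*where $C$ does not depend on $n$, $W$ or $E$.*

PROOF. The integrand is integrable on bounded sets. By countable subadditivity and outer regularity, we may therefore assume that $E$ is bounded and open.

Let $f_k$ be mollifications of $f$. They have a common Lipschitz constant. Also $f_k\to f$ uniformly, $Df_k\to Df$ a.e., and $D^2f_k\to D^2f$ in $L^m$. Define $\theta_k$, $\nu_k$ and $\Lambda_k$ from $f_k$. For large $k$, the mapping
$$H_k(x,w)=\nabla F_n(\theta_k(x))-\nu_k(x,w)$$
is defined and continuously differentiable on $E$. On $G_n$, the $m$ columns of $DH_k$ that correspond to $x$ have norm at most $C(1+\|w\|\|D^2f_k(x)\|)$, and the other columns have norm at most $C$. By Hadamard's inequality, $|\det DH_k|\le C\Lambda_k$.

Write $z=(x,w)$ and define
$$K_k=\liminf_{j\to\infty}j^d\int_E\Lambda_k(z)1\{\|H_k(z)\|<1/j\}\,dz .$$
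Suppose that $G_n$ occurs and $H_k(z_0)=0$ for some $z_0\in E$. The substitution $z=z_0+h/j$ and Fatou's lemma give
$$K_k\ge\Lambda_k(z_0)\operatorname{vol}\{h:\|DH_k(z_0)h\|<1\}\ge c,$$
the volume being infinite if $DH_k(z_0)$ is singular. On the other hand, Fatou's lemma and (4.3) give
$$EK_k\le C\int_E\Lambda_k\,\pi_n(\theta_k,\nu_k)\,dz.$$
This integral converges to the one in (4.5), because $\Lambda_k\to\Lambda$ in $L^1(E)$ while the other factor is bounded and converges a.e.

Finally, suppose that a strict local minimizer has its label $(x,w)$ in $E$. By uniform convergence, the functions $F_n\circ\theta_k$ have local minimizers $x_k\to x$. Put $w_k=\nabla_yF_n(\theta_k(x_k))$. Then $w_k\to w$, and the first-order condition says that $H_k(x_k,w_k)=0$. Thus on $G_n$ we have $K_k\ge c$ for all large $k$. By Lemma 4.1, the indicator of the event in (4.5) is w.p.1 at most $c^{-1}\liminf_kK_k$. One more application of Fatou's lemma proves (4.5). □

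We next locate the labels that can be responsible for nonuniqueness. Suppose that $G_n$ occurs and that a local minimizer $\theta$ on $M$ has a label $(x,w)$ with $\kappa(x)<\infty$. Then $f$ is differentiable at $x$, so $\nabla F_n(\theta)=\nu(x,w)$. By (2.3), every $\theta'=\theta(x')\in V$ satisfies
$$\begin{aligned}F_n(\theta')-F_n(\theta)&\ge\langle w,f(x')-f(x)-Df(x)(x'-x)\rangle+\tfrac\alpha2\|\theta'-\theta\|^2\\&\ge\big(\tfrac\alpha2-C_0\|w\|\kappa(x)\big)\|\theta'-\theta\|^2.\end{aligned}$$
Put $c_0=\alpha/(2C_0)$. If $\|w\|\kappa(x)<c_0$, then $\theta$ is the unique global minimizer on $M\cap V$. Consequently, if $G_n$ occurs and $F_n$ has two local minimizers on $M\cap W$, then one of them has its label in
$$E^*=\{(x,w)\in\mathcal D:\kappa(x)=\infty\text{ or }\|w\|\kappa(x)\ge c_0\}.\tag{4.6}$$
On a face of dimension $0$ or $d$, there is at most one local minimizer in $W$ whenever $G_n$ occurs.

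We pass from the faces to $S$ by counting over all sign changes of the inequalities. A similar correspondence between active sets and sign patterns occurs in linear complementarity [Stickney and Watson (1978)].

LEMMA 4.3. *Let $S$ be of class $\mathcal W(0)$ at $\theta_0$ and let $W$ have radius $\rho$. The following holds w.p.1 on $G_n\cap\{\|\nabla F_n(\theta_0)\|<\alpha\rho/2\}$. If $F_n$ has at most one local minimizer on each $M_J\cap W$, then it has exactly one on $S\cap W$.*

PROOF. For $\sigma\in\{-1,1\}^l$, let $S_\sigma$ be defined by (2.2) with $\sigma_jq_j$ in place of $q_j$. Each $S_\sigma$ contains $\theta_0$. On the boundary of $W$,
$$F_n(\theta)-F_n(\theta_0)\ge-\rho\|\nabla F_n(\theta_0)\|+\alpha\rho^2/2>0 .$$
So $F_n$ has at least one local minimizer on each $S_\sigma\cap W$.

Consider all pairs $(\theta,\sigma)$ such that $\theta\in W$ is a local minimizer on $S_\sigma$. Assign to such a pair its active set $J=\{j:q_j(\theta)=0\}$. Near $\theta$ we have $M_J\subset S_\sigma$, so $\theta$ is a local minimizer on $M_J$. By hypothesis, $J$ determines $\theta$. We claim that w.p.1 $\theta$ in turn determines $\sigma$. For $j\notin J$, the sign $\sigma_j$ is that of $q_j(\theta)$, so only $j\in J$ needs attention.

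In case (i) of Definition 2.2, $\nabla F_n(\theta)$ is a unique linear combination of the gradients of the functions defining $M_J$. The Karush–Kuhn–Tucker conditions say that the coefficient $\mu_j$ of $\nabla q_j$ satisfies $\sigma_j\mu_j\ge0$. It is enough to exclude $\mu_j=0$. Let $M_J$ have dimension $m$, and suppose first that $m>0$. For a.e. $x$, the mapping $w\mapsto\nu(x,w)$ is defined, linear and injective on $\mathbb R^{d-m}$. The defining gradients at $\theta(x)$ other than $\nabla q_j$ span a space of dimension $d-m-1$. By Fubini's theorem, the labels with $\mu_j=0$ lie in a fixed null set, and Lemma 4.2 excludes them w.p.1. If $m=0$, then $\theta=\theta_0$, and $\mu_j\ne0$ w.p.1 because $\nabla F_n(\theta_0)$ has a density.

In case (ii), only the epigraph needs an argument. A local minimizer on both $S_1$ and $S_{-1}$ is an unconstrained local minimizer. Its label has $w=0$, which is again excluded by Lemma 4.2. This proves the claim.

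The mapping $(\theta,\sigma)\mapsto J$ is therefore injective, so there are at most $2^l$ pairs. Each of the $2^l$ sign vectors occurs in at least one pair. Hence each occurs in exactly one. □

The remaining event in Lemma 4.3 is controlled by (D), which gives
$$P(\|\nabla F_n(\theta_0)\|\ge\alpha\rho/2)\le C(\sqrt n\,\rho)^{d-s}.\tag{4.7}$$

PROOF OF THEOREM 4.1. Fix $R>0$ and let $W$ have radius $\rho=Rn^{-1/2}$. On $G_n\cap\{\|\nabla F_n(\theta_0)\|<\alpha\rho/2\}$, every label satisfies $\|x\|<\rho$ and $\|w\|\le2\beta\rho$. A label in $E^*$ then also has $\kappa(x)\ge c_0/(2\beta\rho)$. Apply Lemma 4.2 with the bound $\pi_n\le n^{d/2}$. The probability that this event occurs, and that a given face of dimension $0<m<d$ has two local minimizers in $W$, is at most
$$CR^d\Big[\rho^{-m}\operatorname{vol}\Big\{\kappa\ge\frac{c_0}{2\beta\rho}\Big\}+\int_{\|x\|<\rho}\|D^2f\|^m\Big].$$
This tends to zero by Proposition 2.1(iii) and the integrability of $\|D^2f\|^m$. There are finitely many faces, and $P(G_n)\to1$. By Lemma 4.3 and (4.7),
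$$\limsup_nP(\hat\theta_n\ne\tilde\theta_n)\le CR^{d-s}+\limsup_nP\big(\sqrt n\max\{\|\hat\theta_n\|,\|\tilde\theta_n\|\}\ge R\big).$$
Now let $R\to\infty$. □

PROOF OF THEOREM 4.2. Since $a>0$, the mappings $f$ that represent the faces are continuously differentiable, by Morrey's embedding theorem. Fix the radius $\rho$ of $W$ so small that each of them satisfies $\|f(x)-Df(x)x\|\le\alpha\|x\|/(2\beta)$ for $\|x\|<\rho$.

Consider a face of dimension $0<m<d$. For $(x,w)\in\mathcal D$ put $\theta=\theta(x)$, $\nu=\nu(x,w)$ and $u=\nu-\nabla F(\theta)$. Since $\langle\nu,\theta\rangle=\langle w,f(x)-Df(x)x\rangle$, we have
$$\alpha\|\theta\|^2\le\langle\nabla F(\theta),\theta\rangle\le\Big(\frac{\alpha}{2\beta}\|w\|+\|u\|\Big)\|\theta\|.$$
Therefore
$$\|w\|\le\|\nu\|\le\|u\|+\beta\|\theta\|\le(1+\beta/\alpha)\|u\|+\tfrac12\|w\|.$$
It follows that $\pi_n(\theta,\nu)\le Cn^{d/2}(1+\sqrt n\|w\|)^{-s}$. By Proposition 2.1(iii), $\kappa$ is finite a.e. and $\Lambda\le C(\|w\|\kappa(x))^m$ a.e. on $E^*$.

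Apply Lemma 4.2 to $E^*$, using polar coordinates in $w\in\mathbb R^{d-m}$ with $t=\sqrt n\|w\|$. The probability that $G_n$ occurs and this face has two local minimizers in $W$ is at most
$$C\int\kappa^m\int_{c_0\sqrt n/\kappa}^\infty\frac{t^{d-1}}{(1+t)^s}\,dt\,dx\le C\int\kappa^m\min\{1,\kappa/\sqrt n\}^{s-d}\,dx.\tag{4.8}$$

Recall that $0<a<s-d$. The quantity $n^{a/2}\min\{1,\kappa/\sqrt n\}^{s-d}$ is at most $\kappa^a$, and it tends to zero for each finite $\kappa$. Splitting the sum at $n=\kappa^2$, we also obtain
$$\sum_{n\ge1}n^{a/2-1}\min\{1,\kappa/\sqrt n\}^{s-d}\le C\kappa^a.$$
By Proposition 2.1(iii), $\kappa\in L^{m+a}$. Dominated convergence and Tonelli's theorem show that the right-hand side of (4.8) has both properties in (4.2). So does the right-hand side of (4.7). Summing over the faces and applying Lemma 4.3 proves (4.2).

If $a\ge2$, then $\sum P(B_n\cap G_n)<\infty$. By the Borel–Cantelli lemma and (H), w.p.1 only finitely many $B_n$ occur. Strongly consistent estimators eventually lie in $W$, so they eventually coincide. □

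Theorems 3.1, 3.2, 4.1 and 4.2 together give statements (a) and (b) of the introduction. More precisely, consider the normal model on the graphs, or the epigraphs, of compactly supported Lipschitz functions $f\in W^{2,1}(\mathbb R^m)$. The condition $\int\Psi(\|D^2f\|)<\infty$ guarantees eventual coincidence w.p.1 of strongly consistent local estimators if and only if
$$\liminf_{t\to\infty}\Psi(t)/t^{m+2}>0.$$
For $m\ge2$, it guarantees asymptotic equivalence of $\sqrt n$-consistent local estimators if and only if
$$\liminf_{t\to\infty}\Psi(t)/t^{m}>0,$$
and the estimators are then equal with probability tending to one. The exponent $a/2$ in (4.2) cannot be increased either, as Theorem 3.1 shows when applied with any $a'>a$.

These conditions are sharp for classes of sets. They are not necessary for an individual set, since a convex set has a unique minimizer on $G_n$ whatever its curvature. Nor do our positive results contain those of Shapiro (2000), which allow infinitely many constraints and require no density. Example 3.1 shows that, without a density, his bounded curvature assumption cannot be replaced by any integrability condition.

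## REFERENCES

AZAÏS, J.-M. and WSCHEBOR, M. (2009). *Level Sets and Extrema of Random Processes and Fields.* Wiley, Hoboken.

BAUM, L. E. and KATZ, M. (1965). Convergence rates in the law of large numbers. *Trans. Amer. Math. Soc.* **120** 108–123.

BOBKOV, S. G. and CHISTYAKOV, G. P. (2014). Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.* **199** 100–106.

CALDERÓN, A. P. and ZYGMUND, A. (1961). Local properties of solutions of elliptic partial differential equations. *Studia Math.* **20** 171–225.

CHERNOFF, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* **25** 573–578.

CLARKE, F. H. (1983). *Optimization and Nonsmooth Analysis.* Wiley, New York.

COX, G. (2020). Almost sure uniqueness of a global minimum without convexity. *Ann. Statist.* **48** 584–606.

FU, J. H. G. (2011). An extension of Alexandrov's theorem on second derivatives of convex functions. *Adv. Math.* **228** 2258–2267.

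GEYER, C. J. (1994). On the asymptotics of constrained M-estimation. *Ann. Statist.* **22** 1993–2010.

KOLASIŃSKI, S., STRZELECKI, P. and VON DER MOSEL, H. (2013). Characterizing $W^{2,p}$ submanifolds by $p$-integrability of global curvatures. *Geom. Funct. Anal.* **23** 937–984.

LIONS, P.-L. (1983). A remark on Bony maximum principle. *Proc. Amer. Math. Soc.* **88** 503–508.

MINTY, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** 341–346.

PÁZMAN, A. (1986). On the uniqueness of the M. L. estimates in curved exponential families. *Kybernetika* **22** 124–132.

SANTILLI, M. and VALENTINI, P. (2024). Alexandrov sphere theorems for $W^{2,n}$-hypersurfaces. arXiv:2409.01061.

SHAPIRO, A. (2000). On the asymptotics of constrained local M-estimators. *Ann. Statist.* **28** 948–960.

STICKNEY, A. and WATSON, L. (1978). Digraph models of Bard-type algorithms for the linear complementarity problem. *Math. Oper. Res.* **3** 322–333.

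TORO, T. (1994). Surfaces with generalized second fundamental form in $L^2$ are Lipschitz manifolds. *J. Differential Geom.* **39** 65–101.
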